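\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{prop}{Proposition}
\newcommand{\He}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\bq}{\mathrm{BQ}}

\title{A Single Witness Function Links\\ Herding and Bayesian Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel herding judges a set of samples by a worst-case integration error, the
maximum mean discrepancy. Bayesian quadrature judges it by a posterior variance.
Husz\'ar and Duvenaud showed that this variance is the squared discrepancy of the
optimally weighted samples, and identified it with the minimax squared error over
all estimators. We give a short proof of the whole statement from the
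definitions. It follows one function, the representer of the integration error,
which vanishes at the samples. The proof needs no posterior covariance, matrix
inverse or minimisation of a quadratic form, and it constructs no isometry
between Hilbert spaces.
\end{abstract}

\section{INTRODUCTION}

\paragraph{The problem: Two measures of error}
Suppose that we wish to estimate
\begin{equation}
  Z_f=\int f(x)\,p(dx)
\end{equation}
from the values $f(X)=(f(x_1),\dots,f(x_N))$. We can assess an estimate by its
largest error over a class of integrands, as kernel herding does
\citep{chen2010}. We can also treat the integrand as random and report how
uncertain $Z_f$ remains, as Bayesian quadrature (BQ) does
\citep{ohagan1991,rasmussen2003}.

The main theorem of \citet[Proposition 1 and the minimax forms following
it]{huszar2012} says that the two assessments agree, and that no estimator has a
smaller worst-case error than BQ. The usual proof today derives a matrix formula
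for each assessment and compares them \citep{briol2019,mahsereci2026}. Another
transports a projection from a Hilbert space of random variables to a Hilbert
space of functions \citep{kanagawa2025}. Both need a further argument to cover
nonlinear estimators.

\paragraph{Summary of contributions}
We derive the whole theorem from the function $r$ that represents the error of
BQ. The equations defining the BQ weights say that $r$ vanishes at the samples.
We use this fact twice. First, $r$ is the covariance of the error with the
integrand, so the error is independent of the data. Second, $r$ is itself an
integrand, and no estimator can tell it from $-r$.

The ingredients are classical, and are credited in Section~\ref{sec:earlier}.
Our contribution is to arrange them so that neither side of the identity has to
be evaluated. Sections~\ref{sec:herding} and~\ref{sec:bq} give the definitions
and check that they make sense, and Section~\ref{sec:main} contains the proof.

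\section{HERDING}\label{sec:herding}

Herding \citep{welling2009,chen2010} gives every sample the weight $1/N$, and
places the samples greedily so as to reduce a discrepancy from $p$. The theorem
does not depend on how the samples were placed, so we fix arbitrary points
$x_1,\dots,x_N$, with repetitions allowed.

\subsection{Maximum Mean Discrepancy}

Let $p$ be a probability measure on a measurable space. Let $k$ be a measurable
positive semidefinite kernel on that space, not identically zero, with
\begin{equation}\label{eq:C}
  C=\int\sqrt{k(x,x)}\;p(dx)<\infty .
\end{equation}
Every bounded kernel satisfies \eqref{eq:C}, and Section~\ref{sec:assumptions}
shows that the condition costs no generality.

Let $\He$ be the reproducing kernel Hilbert space of $k$, so that
$h(x)=\langle k(\cdot,x),h\rangle$ for $h\in\He$. Each such $h$ is measurable,
being a pointwise limit of finite combinations of the functions $k(\cdot,x)$.
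Since $|h(x)|\le\|h\|\sqrt{k(x,x)}$, we have $|Z_h|\le C\|h\|$. Thus point
evaluation and integration are bounded linear functionals on $\He$.

For real weights $w_n$, the maximum mean discrepancy between $p$ and
$q=\sum_n w_n\delta_{x_n}$ is
\begin{equation}\label{eq:mmd}
  \mmd(p,q)=\sup_{h\in\He,\ \|h\|=1}\Big|Z_h-\sum_{n=1}^N w_nh(x_n)\Big| .
\end{equation}
The herding criterion $\epsilon_{\mathrm{herding}}$ is its value at $w_n=1/N$.

\section{BAYESIAN QUADRATURE}\label{sec:bq}

BQ models the integrand as a Gaussian process $F$ with mean zero and covariance
$k$, jointly measurable in $x$ and the random outcome. Its criterion is the
posterior variance
\begin{equation}
  \epsilon^2_{\bq}=\Var[Z_F\mid F(X)] .
\end{equation}

\subsection{BQ Estimator}

Put $K_{mn}=k(x_m,x_n)$ and $z_n=\int k(x,x_n)\,p(dx)$. The BQ weights solve
\begin{equation}\label{eq:weights}
  Kw^{\bq}=z ,
\end{equation}
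and we write $q_{\bq}=\sum_n w^{\bq}_n\delta_{x_n}$. \citet{huszar2012} take $K$
to be invertible. If it is singular, a solution still exists
(Section~\ref{sec:assumptions}), and any solution will do. That these weights
give the posterior mean will come out of the proof.

\subsection{The Integral of the Prior}\label{sec:prior}

We need two standard facts about $Z_F$, which we prove for completeness.

\emph{Integration commutes with covariance.} By Tonelli's theorem and the
Cauchy--Schwarz inequality,
$\E(\int|F|\,dp)^2=\iint\E|F(x)F(y)|\,p(dx)\,p(dy)\le C^2$. So $Z_F$ is defined
almost surely and is square-integrable, and Fubini's theorem gives
\begin{equation}\label{eq:fubini}
  \E[YZ_F]=\int\E[YF(x)]\,p(dx)
  \qquad\text{for every square-integrable }Y .
\end{equation}

\emph{The integral is jointly Gaussian with the data.} Let $\G$ be the closed
linear span of the variables $F(x)$ in $L^2$. If $Y$ is the component of $Z_F$
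orthogonal to $\G$, then $\E Y^2=\E[YZ_F]=0$ by \eqref{eq:fubini}. Hence
$Z_F\in\G$. Every element of $\G$ is an $L^2$ limit of centred Gaussians, so it
is a centred Gaussian, possibly degenerate. As $\G$ is a linear space, its
elements are jointly Gaussian.

\section{RELATING THE POSTERIOR VARIANCE TO MMD}\label{sec:main}

\begin{prop}\label{prop:main}
Given $F(X)$, the integral $Z_F$ is Gaussian with mean
$\sum_n w^{\bq}_nF(x_n)$ and variance
\[
  \epsilon^2_{\bq}=\mmd^2(p,q_{\bq}).
\]
\end{prop}

\begin{proof}
Write $Lf=Z_f-\sum_n w^{\bq}_nf(x_n)$ for the error on an integrand $f$, and let
$R=LF\in\G$. By the Riesz representation theorem, there is an $r\in\He$ with
$Lh=\langle h,r\rangle$ for all $h\in\He$, and $\|r\|$ is the norm of $L$ on
$\He$. By \eqref{eq:mmd}, this norm is $\mmd(p,q_{\bq})$.

Equation \eqref{eq:fubini} and linearity give
$\E[YR]=L\big(\E[YF(\cdot)]\big)$. Take first $Y=F(x)$, and then $Y=R$:
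\begin{align}
  \E[F(x)R]&=Lk(\cdot,x)=r(x),\label{eq:cov}\\
  \E[R^2]&=Lr=\|r\|^2.\label{eq:var}
\end{align}
The choice of weights \eqref{eq:weights} says that
\begin{equation}\label{eq:zero}
  r(x_n)=Lk(\cdot,x_n)=z_n-(Kw^{\bq})_n=0,\qquad n=1,\dots,N .
\end{equation}
By \eqref{eq:cov} and \eqref{eq:zero}, $R$ is uncorrelated with $F(X)$. They are
jointly Gaussian, so they are independent. Therefore
$Z_F=\sum_n w^{\bq}_nF(x_n)+R$ is a function of the data plus an independent
$\mathcal{N}(0,\|r\|^2)$ variable.
\end{proof}

Up to scale, $r$ is the \emph{witness function} of \citet{gretton2012} for $p$
and $q_{\bq}$. Because it vanishes at the samples, it also bounds the error of
every other estimator from below.

\begin{prop}\label{prop:minimax}
With suprema taken over $h\in\He$, and no restriction on the map $\hat Z$,
\begin{align}
  \epsilon^2_{\bq}
  &=\sup_{\|h\|=1}\Big|Z_h-\sum_n w^{\bq}_nh(x_n)\Big|^2\label{eq:m1}\\
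  &=\inf_{\hat Z:\R^N\to\R}\ \sup_{\|h\|=1}\big|Z_h-\hat Z(h(X))\big|^2
    \label{eq:m2}\\
  &=\inf_{w\in\R^N}\ \sup_{\|h\|=1}\Big|Z_h-\sum_n w_nh(x_n)\Big|^2 .
    \label{eq:m3}
\end{align}
\end{prop}

\begin{proof}
Line \eqref{eq:m1} is Proposition~\ref{prop:main}, and its value is $\|r\|^2$.
BQ is a candidate in both infima, so it remains to show that every $\hat Z$ has
worst-case error at least $\|r\|$. We may assume $r\ne0$. By \eqref{eq:zero},
$Z_r=Lr=\|r\|^2$. The unit-norm integrands $\pm r/\|r\|$ therefore have integrals
$\pm\|r\|$, and both produce the data $(0,\dots,0)$. The number
$\hat Z(0,\dots,0)$ is at distance at least $\|r\|$ from one of these integrals.
\end{proof}

Taking $w_n=1/N$ in \eqref{eq:m3} gives the last part of the theorem:
\begin{equation}
  \epsilon^2_{\bq}(x_1,\dots,x_N)\le
  \epsilon^2_{\mathrm{herding}}(x_1,\dots,x_N).
\end{equation}

The proof also shows that \emph{the posterior variance is the integral of $r$}.
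Integrating $r(x)=Lk(\cdot,x)$ recovers the familiar formula
$\epsilon^2_{\bq}=\iint k\,dp\,dp-z^{\mathsf T}w^{\bq}$ as a consequence.

For example, let $F$ be Brownian motion on $[0,1]$, let $p$ be uniform, and take
the single sample $x_1=1$. Then $w^{\bq}_1=\frac12$ and $r(x)=\frac12x(1-x)$. Both
$\|r\|^2=\int_0^1r'(x)^2dx$ and $Z_r$ equal $\frac1{12}$, the variance of the
signed area under a Brownian bridge.

\section{DISCUSSION}

\subsection{Earlier Proofs}\label{sec:earlier}

\paragraph{Matching formulas}
The most elementary earlier proof that we know is the one in
\citet[Sections 2.1--2.3]{briol2019} and
\citet[Sections 2.2.1 and 2.3.1]{mahsereci2026}; see also
\citet[Section 6]{kanagawa2018}. It conditions the whole process on the data,
and integrates the posterior covariance in both arguments. It then writes
$\mmd^2$ as a squared norm, expands it as a quadratic in $w$, minimises, and
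compares the two expressions. For nonlinear estimators, \citet{briol2019} refer
to the literature on information-based complexity.

\paragraph{Using an isometry}
\citet{huszar2012} calculate with inner products $\langle F,h\rangle$. When $\He$
is infinite-dimensional, $F$ almost surely lies outside it \citep{lukic2001}. The
notation must then be read through the isometry between $\He$ and $\G$, due to
Lo\`eve and developed by \citet{parzen1961}. \citet{kanagawa2025} base their
account on this isometry. Husz\'ar and Duvenaud deduce the minimax forms from the
Bayes optimality of the posterior mean. That reasoning gives \eqref{eq:m3}, but
\eqref{eq:m2} needs more, because the average and worst-case errors of a
nonlinear estimator can differ.

\paragraph{What is saved}
Table~\ref{tab:routes} compares the three routes when each starts from the
definitions. All of them rely on the Riesz theorem and on basic properties of
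Gaussian vectors. Ours conditions one scalar rather than a process, matches the
norms of one pair of vectors rather than two spaces, and has no optimisation
step. The earlier proofs are not long, so the saving is a matter of a few steps.
A reader who takes both matrix formulas as given can get the variance identity by
substitution. Our argument replaces the derivations of those formulas as well.

\begin{table}[t]
\centering\small
\begin{tabular}{l|lll}
step & matching formulas & isometry & this paper\\
\midrule
posterior of $Z_F$ & condition $F$, integrate twice & project in $\G$
  & $r(x_n)=0$\\
variance $=\mmd^2$ & expand, substitute, compare & construct $\He\cong\G$
  & $\E[R^2]=Lr=\|r\|^2$\\
all estimators & further argument & further argument & $r(x_n)=0$\\
linear estimators & minimise a quadratic & project in $\He$
  & special case\\
\end{tabular}
\caption{The work done at each step of three proofs of the theorem.}
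\label{tab:routes}
\end{table}

\paragraph{What is borrowed}
Equation \eqref{eq:var} is the known equality of average and worst-case errors
for a linear rule \citep[p.~40]{ritter2000}, and the link between Gaussian
conditioning and optimal quadrature appears in \citet{larkin1972}. That the error
representer of an optimal rule vanishes at the nodes is known in cubature theory
as Babu\v{s}ka's theorem \citep[see][]{babuska1963}. Testing an estimator on two
opposite integrands with zero data is the standard lower bound of optimal
recovery, associated with \citet{golomb1959}, Smolyak, and
\citet{bakhvalov1971}. Splitting off an uncorrelated residual is the textbook way
to condition a Gaussian vector.

\subsection{Generality of the Assumptions}\label{sec:assumptions}

The following remarks show that the proof was not shortened by narrowing the
statement.

\paragraph{Integrability}
Condition \eqref{eq:C} is necessary for $Z_F$ to exist almost surely as a
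Lebesgue integral. This is known \citep{rajput1972}, and can be checked as
follows. Suppose that $C=\infty$. Let $S_m$ and $C_m$ be the integrals of
$|F(x)|$ and $\sqrt{k(x,x)}$ over $\{x:k(x,x)\le m\}$, so that $C_m\to\infty$.
Then $\E S_m=\sqrt{2/\pi}\,C_m$ and $\E S_m^2\le C_m^2$. The Paley--Zygmund
inequality states that $\Pr(S\ge\frac12\E S)\ge(\E S)^2/(4\E S^2)$ whenever
$S\ge0$ and $0<\E S^2<\infty$. It gives
$\Pr(\int|F|\,dp\ge C_m/\sqrt{2\pi})\ge1/(2\pi)$ for all large $m$. Hence
$\int|F|\,dp=\infty$ with positive probability.

One may instead define $Z_F$ as a weak integral in $L^2$, for which
\eqref{eq:fubini} is the definition. The proof then applies unchanged whenever
integration is bounded on $\He$, that is, whenever $p$ has a mean element.

\paragraph{Singular Gram matrices}
If $Ka=0$, then $\|\sum_n a_nk(\cdot,x_n)\|^2=a^{\mathsf T}Ka=0$. Integrating
this zero function gives $a^{\mathsf T}z=0$. So $z$ is orthogonal to the null
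space of the symmetric matrix $K$, and \eqref{eq:weights} is always solvable.

\section{CONCLUSIONS}

We have proved the main theorem of \citet{huszar2012} in full: the identity
between posterior variance and squared discrepancy, its three minimax forms, and
the comparison with herding. The posterior variance, the squared discrepancy and
the minimax squared error all equal $\|r\|^2$, for one function $r$ that vanishes
at the samples. Their separate result on approximate submodularity concerns the
placement of the samples, and is neither used nor reproved here.

\begin{thebibliography}{99}

\bibitem[Babu\v{s}ka(1963)]{babuska1963}
Babu\v{s}ka, I. Optimal quadrature formulae.
\emph{Dokl. Akad. Nauk SSSR}, 149(2):227--229, 1963.

\bibitem[Bakhvalov(1971)]{bakhvalov1971}
Bakhvalov, N.~S. On the optimality of linear methods for operator approximation
in convex classes of functions.
\emph{USSR Comput. Math. Math. Phys.}, 11(4):244--249, 1971.

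\bibitem[Briol et~al.(2019)]{briol2019}
Briol, F.-X., Oates, C.~J., Girolami, M., Osborne, M.~A., and Sejdinovic, D.
Probabilistic integration: A role in statistical computation?
\emph{Statistical Science}, 34(1):1--22, 2019. arXiv:1512.00933.

\bibitem[Chen et~al.(2010)]{chen2010}
Chen, Y., Welling, M., and Smola, A. Super-samples from kernel herding.
In \emph{UAI}, 2010.

\bibitem[Golomb \& Weinberger(1959)]{golomb1959}
Golomb, M. and Weinberger, H.~F. Optimal approximation and error bounds.
In \emph{On Numerical Approximation}, pp.~117--190. University of Wisconsin
Press, 1959.

\bibitem[Gretton et~al.(2012)]{gretton2012}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B., and Smola, A.
A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.

\bibitem[Husz\'ar \& Duvenaud(2012)]{huszar2012}
Husz\'ar, F. and Duvenaud, D. Optimally-weighted herding is Bayesian quadrature.
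In \emph{UAI}, 2012. arXiv:1204.1664.

\bibitem[Kanagawa et~al.(2018)]{kanagawa2018}
Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B.~K.
Gaussian processes and kernel methods: A review on connections and equivalences.
arXiv:1807.02582, 2018.

\bibitem[Kanagawa et~al.(2025)]{kanagawa2025}
Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B.~K.
Gaussian processes and reproducing kernel Hilbert spaces: Connections and
equivalences. arXiv:2506.17366, 2025.

\bibitem[Larkin(1972)]{larkin1972}
Larkin, F.~M. Gaussian measure in Hilbert space and applications in numerical
analysis. \emph{Rocky Mountain J. Math.}, 2(3):379--421, 1972.

\bibitem[Luki\'c \& Beder(2001)]{lukic2001}
Luki\'c, M.~N. and Beder, J.~H. Stochastic processes with sample paths in
reproducing kernel Hilbert spaces.
\emph{Trans. Amer. Math. Soc.}, 353(10):3945--3969, 2001.

\bibitem[Mahsereci \& Karvonen(2026)]{mahsereci2026}
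Mahsereci, M. and Karvonen, T. Bayesian quadrature: Gaussian processes for
integration. arXiv:2602.16218, 2026.

\bibitem[O'Hagan(1991)]{ohagan1991}
O'Hagan, A. Bayes--Hermite quadrature.
\emph{J. Statist. Plann. Inference}, 29:245--260, 1991.

\bibitem[Parzen(1961)]{parzen1961}
Parzen, E. An approach to time series analysis.
\emph{Ann. Math. Statist.}, 32(4):951--989, 1961.

\bibitem[Rajput(1972)]{rajput1972}
Rajput, B.~S. Gaussian measures on $L_p$ spaces, $1\le p<\infty$.
\emph{J. Multivariate Anal.}, 2:382--403, 1972.

\bibitem[Rasmussen \& Ghahramani(2003)]{rasmussen2003}
Rasmussen, C.~E. and Ghahramani, Z. Bayesian Monte Carlo.
In \emph{Advances in Neural Information Processing Systems}, volume~15, 2003.

\bibitem[Ritter(2000)]{ritter2000}
Ritter, K. \emph{Average-Case Analysis of Numerical Problems}.
Lecture Notes in Mathematics 1733. Springer, 2000.

\bibitem[Welling(2009)]{welling2009}
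Welling, M. Herding dynamical weights to learn.
In \emph{ICML}, pp.~1121--1128, 2009.

\end{thebibliography}

\end{document}
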